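# The Minimax Cost of Poisoning in High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When noisy features lie near a low-rank subspace, accurate prediction can be possible long before the subspace can be estimated. We determine how much poisoning regression can withstand in this regime, without assuming independent or sub-Gaussian features. Scale the second moment matrix $\Sigma$ of the features to have norm at most one, and suppose $\|x\|^2\le r$ and $\operatorname{tr}\Sigma^2\le s$. With $n$ clean rows, $s\le n\le r$, and $\gamma n$ adversarial rows, the minimax prediction error is of order
$$\min\Big\{1,\ \sqrt{s/n}+\gamma\min(s,\,r/n)\Big\}.$$
The tolerable corruption ratio is therefore $n/r+1/s$, and a polynomial-time algorithm attains it. The dependence on $r$ disappears if the attacker cannot see the clean rows. We also find the threshold for a fixed-rank signal with Gaussian noise. There, nonlinear predictors can tolerate polynomially more poison than any linear predictor.

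## 1 Introduction

Training data often come from sources that an attacker can write to. Liu, Li, Vorobeychik and Oprea [1] asked for a linear regression method that survives such *poisoning* when the features are a low-rank signal plus noise, with no independence or sub-Gaussian assumption. They recover the signal subspace and then run trimmed regression on it. Their guarantees need exponential time. They also need the signal to be exactly the best low-rank approximation of the noisy data, which generic noise does not allow.

Efficient robust regression has since been studied extensively, with sample sizes above the dimension or the effective dimension. Noisy high-dimensional data need not meet this requirement. Two quantities matter: the squared length $r$ of a feature vector, and the mean squared inner product $s=\operatorname{tr}\Sigma^2$ of two independent feature vectors. With $m$ coordinates of noise of small variance $\tau^2$, they are about $m\tau^2$ and $m\tau^4$. Estimating the subspace takes about $r$ rows [2]. Prediction from clean data takes only about $s$ rows, which can be far fewer.

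We show that poisoning behaves differently between these two sample sizes. Its cost is the corruption ratio multiplied by $\min(s,r/n)$. A vanishing fraction of poison can thus defeat every learner on a problem that is easy with clean data.

The contributions are the following.

- **The minimax rate.** We determine the optimal error up to constants, for arbitrary feature distributions and all learners.
- **An efficient algorithm with the optimal threshold.** It uses eigenvector computations and one linear program, and never estimates the subspace. Its error is optimal up to an additive $O(\sqrt\gamma)$.
- **The value of secret training data.** Against an attacker who knows the distribution but not the sample, the same algorithm pays nothing for $r$. For small fixed $\gamma$ and $s\gg1/\gamma$, seeing the sample lets the attacker raise the number of rows needed from order $s$ to order $s+\gamma r$.
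- **The threshold under Gaussian noise.** For a fixed-rank signal, it is $n/r+1/s$ for linear predictors and $n/r+\sqrt{\log(n/s)/s}$ for unrestricted ones.

**Related Work:** The trimming method of [1] was developed further in [3]. Efficient robust regression algorithms under moment assumptions appear in [4, 5, 6, 7]. Their sample requirements exclude our regime. In Huber's model, many estimation rates are the clean rate plus a term that does not depend on $n$ [8]; our rate is not of this form. Clean prediction with fewer than $r$ rows is known, for example by negative ridge regularization [9].

The closest work is by Canonne et al. [10], who separate data-aware from oblivious attackers for Gaussian mean *testing*, and filter a Gram matrix to do so efficiently. Other separations concern the Lasso [11] and specially constructed distribution classes [12]. Blanc and Valiant [13] show that the two attackers are equivalent up to factors polynomial in the sample size and dimension, which is consistent with our results. Hoang [14] shows that high dimension helps attacks on particular robust aggregation rules. Our term $1/s$ has the form conjectured in [15], and Theorem 4 shows that it can be exceeded under Gaussian noise.

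We borrow several tools. Randomized spectral filtering comes from [16, 17], and the use of a well-behaved subset of a heavy-tailed sample from [18]. Lemma 1 adapts the barrier method of [19, 20]. The Fourier arguments of Section 6 adapt ideas from mean-shift contamination [21, 22].

## 2 Problem Setup and Solution Overview

Throughout, $2\le s\le n\le r$, $1\le n_1\le n$, and $\gamma=n_1/n$ is the *corruption ratio*. We fix $L\ge1$. Constants $c,C>0$ may depend on $L$ only. The matrix norm $\|\cdot\|$ is the operator norm, and $\|w\|_\Sigma^2=w^T\Sigma w$. The data arise in three steps.

1. **Features:** $x_1,\dots,x_n\in\mathbb R^m$ are i.i.d. from any distribution with
$$\|x\|^2\le r,\qquad \Sigma=E[xx^T]\preceq I,\qquad \operatorname{tr}\Sigma^2\le s.$$
2. **Labels:** $y=\langle\beta,x\rangle+e$, where $e\sim N(0,\sigma^2)$ is independent of $x$ and $0\le\sigma\le1$. We assume $\beta=E[\alpha(x)x]$ for some function with $|\alpha|\le L$.
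3. **Corruption:** An attacker who knows the distribution, the clean rows and the algorithm adds at most $n_1$ arbitrary rows. The rows are then shuffled. The attacker sees neither the learner's coins nor the test point.

By duality, the condition on $\beta$ says that $|\langle\beta,v\rangle|\le L\,E|\langle v,x\rangle|$ for all $v$. It expresses that the label depends on strong directions of the features. For example, let $x=z+\nu$ with $E[\nu\mid z]=0$, where $z$ and $\beta$ lie in a common subspace. The condition holds if $E|\langle v,z\rangle|\ge\|\beta\|/L$ for all unit $v$ in that subspace. This is a quantitative form of the requirement in [1] that no smaller subspace contain too many rows.

**Definition 1 (Minimax error).** The error of a predictor $f$ on a fresh clean point is
$$\operatorname{err}(f)=E_x\min\{1,(f(x)-\langle\beta,x\rangle)^2\}.$$
The minimax error is $R=\sup_m\inf\sup E\operatorname{err}(f)$. The infimum is over learners that know $n,n_1,r,s,L$, and the inner supremum is over distributions and attackers.

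We write $\operatorname{err}(w)$ when $f=\langle w,\cdot\rangle$. An attacker is *oblivious* if its rows are independent of the clean sample. The sets $\mathcal O$ and $\mathcal A$ index the clean and adversarial rows, and $X_S$ is the feature matrix of the rows in $S$.

**Theorem 1.** $R$ is within constant factors of
$$\min\Big\{1,\ \sqrt{s/n}+\gamma\min(s,r/n)\Big\}.$$
In particular, $R\to0$ if and only if $s=o(n)$ and $\gamma=o(n/r+1/s)$. In that case a polynomial-time learner also has error tending to zero.

### 2.1 Solution overview and paper organization

We write the predictor as a combination of training rows with bounded weights. Section 3 removes rows whose inner products with other rows are too large. Section 4 fits the weights and shows that the *clean part* of the combination is accurate, whatever $r$ is. The adversarial part is small on the training set but may be large on a test point, and we bound it in two ways. Section 5 gives an attack that matches the better bound. Theorem 1 follows from Theorems 2 and 3. Section 6 treats Gaussian noise. All proofs are in the appendices.

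## 3 Robust Row Selection

A clean sample may itself have large spurious eigenvalues. Few deletions suffice to remove them.

**Lemma 1.** Take at most $n$ i.i.d. vectors $z_i$ with $\Gamma=E[zz^T]\preceq I$, and let $\rho\ge n$. One can discard a subset of expected size at most $n\Pr(\|z\|^2>\rho)+\operatorname{tr}\Gamma^2$ so that the remaining vectors satisfy $\|\sum z_iz_i^T\|\le8\rho$.

The important feature is that the count involves $\operatorname{tr}\Gamma^2$, since $\operatorname{tr}\Gamma$ may exceed the sample size.

> **Algorithm 1: Row selection**
> 1. Assign each row by a fair coin to the *centers* $\mathcal J$ or the *fitting rows* $\mathcal I$.
> 2. Form the symmetric matrix
> $$M=\begin{pmatrix}X_{\mathcal J}X_{\mathcal J}^T/r& X_{\mathcal J}X_{\mathcal I}^T/n\\ X_{\mathcal I}X_{\mathcal J}^T/n&0\end{pmatrix}.$$
> 3. While $\|M\|>32$, take a unit eigenvector $v$ whose eigenvalue has largest absolute value. Pick $i$ with probability $v_i^2$, and delete row and column $i$.
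> 4. **Return** the surviving sets $\mathcal J'$ and $\mathcal I'$.

**Lemma 2.** Fix the split of the clean rows. There is a set $G\subseteq\mathcal O$, with $G\cap\mathcal J$ determined by the clean centers, such that
$$\|M_{GG}\|\le16,\qquad \|X_{G\cap\mathcal J}\Sigma X_{G\cap\mathcal J}^T\|\le8n,\qquad E|\mathcal O\setminus G|\le4s.$$
The set $T$ deleted by Algorithm 1 satisfies $E|T|\le16(n_1+4s)$.

## 4 Trimmed Dual Regression

We fit with one of two losses. The *absolute loss* $\ell(t)=|t|$ gives a linear program. The *bounded loss* $\ell(t)=1-e^{-t^2/2}$ gives the optimal rate, but its program is not convex.

> **Algorithm 2: Dual regression**
> 1. Run Algorithm 1.
> 2. Minimize $\sum_{i\in\mathcal I'}\ell(y_i-\langle w,x_i\rangle)$ over $w=\frac1n\sum_{j\in\mathcal J'}a_jx_j$ with $|a_j|\le4L$.
> 3. Given a test point $x$, form the terms $a_j\langle x_j,x\rangle/n$ for $j\in\mathcal J'$.
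> 4. **Return** their sum $f_{\rm lin}(x)$, or their sum $f_{\rm trim}(x)$ after dropping the $n_1$ terms of largest absolute value.

Write $w=w^{\mathcal O}+w^{\mathcal A}$ for the contributions of clean and adversarial centers.

**Lemma 3.** We have $E\operatorname{err}(w^{\mathcal O})\le C\delta$, where $\delta=\sqrt{s/n}+\sqrt\gamma$ for the absolute loss and $\delta=\sqrt{s/n}+\gamma$ for the bounded loss.

For the absolute loss, the model may also hold only approximately. If $\|x\|^2>r$ with probability $p_0$, and the i.i.d. clean rows satisfy $y=\langle\beta,x\rangle+e+\xi$, the bound increases by at most $C(\sqrt{p_0}+E|\xi|)$.

The learner cannot compute $w^{\mathcal O}$, so it must limit the effect of $w^{\mathcal A}$. Row selection bounds the length of $w^{\mathcal A}$. Trimming at test time instead bounds each adversarial term by a clean one.

**Theorem 2.** For every attacker,
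$$E\operatorname{err}(f_{\rm lin})\le C(\delta+\gamma r/n),\qquad E\operatorname{err}(f_{\rm trim})\le C(\delta+\gamma s).$$
For every oblivious attacker, $E\operatorname{err}(f_{\rm lin})\le C(\sqrt{s/n}+\sqrt\gamma)$.

## 5 An Optimal Attack

**Theorem 3.** $R\ge c\min\{1,\sqrt{s/n}+\gamma\min(s,r/n)\}$.

The main construction has a clustered low-rank signal, bounded noise, and noiseless labels. The attacker adds fake clusters, each carrying the signal of about $r/n$ true clusters. It then uses its knowledge of the clean noise vectors to cancel every inner product that would expose this. The result looks like a clean sample with a few more clusters.

A test point has fresh noise, so the cancellation does not apply to it. It appears to belong to two clusters, and the learner cannot tell which one is real.

## 6 Low-Rank Features with Gaussian Noise

We now show that the term $n/r$ also arises in the standard factor model. Let
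$$x=Bu+\tau g,\qquad y=\langle b,u\rangle+e.$$
The unknown $m\times k$ matrix $B$ has i.i.d. $N(0,1/m)$ entries. For each row, $u$, $g\sim N(0,I_m)$ and $e$ are independent. The experiments of [1] generate clean data in this way, with Gaussian $u$.

We fix $k$, $b\ne0$, and any law of $u$ with $0\prec E[uu^T]\preceq I/2$. Constants in this section may depend on these choices. Put $r=m\tau^2$ and $s=m\tau^4$, and consider sequences with $s\to\infty$, $n/s\to\infty$ and $r\ge n$. A learner is *consistent* if $f(x)-\langle b,u\rangle\to0$ in probability for every sequence of attackers. Define
$$\gamma_{\rm lin}=\frac nr+\frac1s,\qquad \gamma_{\rm all}=\frac nr+\sqrt{\frac{\log(n/s)}{s}}.$$

**Theorem 4.**

(a) If $\gamma\to0$ and $\gamma/\gamma_{\rm all}\to0$, a polynomial-time learner is consistent. If $\gamma/\gamma_{\rm all}\to\infty$ and the law of $u$ is symmetric, no learner is consistent.

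(b) If $\gamma/\gamma_{\rm lin}\to0$, a polynomial-time learner that outputs a linear predictor is consistent. If $\gamma/\gamma_{\rm lin}\to\infty$ and $u$ is bounded, no learner that outputs a linear predictor is consistent.

When $r\gg n\sqrt s$, the best defense for this linear problem is therefore nonlinear. It passes each inner product $\langle x_j,x\rangle$ through a sine function, so that the noise in the test point damps the adversarial terms.

## 7 Conclusion

Poisoning-robust regression does not require subspace recovery. Below the sample size needed for recovery, however, a data-aware attacker needs only a fraction $n/r+1/s$ of the rows in the worst case, and an efficient learner tolerates any asymptotically smaller fraction. We have not determined whether the additive $\sqrt\gamma$ is necessary in polynomial time. For Gaussian noise we determine the order of the threshold, but not the full error rate.

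## Appendix A. Proofs for Section 3

### A.1 Lemma 1

For $0\preceq A\prec uI$, put
$$Q(u,A)=(uI-A)^{-1}-I/u\succeq0,\qquad \Phi(u,A)=\operatorname{tr}\big(\Gamma Q(u,A)\big).$$
Let $u_j=4\rho+4j$ and $A_0=0$. At step $j$, write $Q=Q(u_j,A_{j-1})$ and $H=Q+I/u_j$. Accept $z_j$ if $\|z_j\|^2\le\rho$ and $z_j^TQz_j\le1/4$. Set $A_j=A_{j-1}+z_jz_j^T$ if it is accepted, and $A_j=A_{j-1}$ otherwise.

An accepted vector has $z_j^THz_j\le1/2$. Hence $A_j\prec u_jI\preceq8\rho I$ throughout. By the Sherman–Morrison formula,
$$\Phi(u_j,A_j)-\Phi(u_j,A_{j-1})\le2z_j^TH\Gamma Hz_j.$$
Given the past, the right side has mean
$$2\|\Gamma^{1/2}H\Gamma^{1/2}\|_F^2\le\frac{4\operatorname{tr}\Gamma^2}{u_j^2}+4\operatorname{tr}(\Gamma Q^2).$$

For $a\ge0$, the function $\phi(u)=(u-a)^{-1}-u^{-1}$ is convex on $u>a$ and satisfies $-\phi'\ge\phi^2$. Applying this to each eigenvalue of $A_{j-1}$ gives
$$\Phi(u_{j-1},A_{j-1})-\Phi(u_j,A_{j-1})\ge4\operatorname{tr}(\Gamma Q^2).$$
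Thus $E\Phi(u_j,A_j)\le j\operatorname{tr}\Gamma^2/(4\rho^2)\le\operatorname{tr}\Gamma^2/(4n)$. By Markov's inequality, the second acceptance test fails with probability at most $4E\Phi(u_j,A_{j-1})\le\operatorname{tr}\Gamma^2/n$. Summing over $j$ proves the lemma. ∎

### A.2 Lemma 2

Apply Lemma 1 twice to the clean centers.

- With $z=x$ and $\rho=r$, the expected number discarded is at most $s$.
- With $z=\Sigma^{1/2}x$ and $\rho=n$, it is at most $E[x^T\Sigma x]+\operatorname{tr}\Sigma^4\le2s$.

Let $G\cap\mathcal J$ be the centers kept both times, and let $Y$ be their feature matrix. Then $\|Y\|^2\le8r$ and $\|Y\Sigma Y^T\|\le8n$.

Now condition on the clean centers. Apply Lemma 1 to the clean fitting rows with $z=Yx/\sqrt{8n}$ and $\rho=n$. Here $\Gamma=Y\Sigma Y^T/(8n)\preceq I$, and the expected number discarded is at most $2E\operatorname{tr}\Gamma\le s/4$. The kept rows $G\cap\mathcal I$ satisfy $\|X_{G\cap\mathcal I}Y^T\|\le8n$. This proves the three stated bounds.

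In an iteration of Algorithm 1, split $v$ into its parts on $G$ and on the complement $G^c$. The current matrix satisfies
$$\|M\|=|v^TMv|\le16+2\|M\|\,\|v_{G^c}\|.$$
Since $\|M\|>32$, we get $\|v_{G^c}\|\ge1/4$. Each deletion therefore hits $G^c$ with conditional probability at least $1/16$. Hence $E|T|\le16E|G^c|\le16(n_1+4s)$. ∎

## Appendix B. Proofs for Section 4

Put $\varepsilon=\sqrt{s/n}$ and $\eta=\gamma+s/n$. Except with probability $4/n$, each side of the split has at least $n/4$ clean rows. Since the error is at most one, we may condition on such a split.

We use symmetrization and contraction [23, Lemma 6.3 and Theorem 4.12]. For at most $n$ i.i.d. clean rows, a fixed bounded set $W$, and independent random signs $\epsilon_i$, let
$$\mathfrak R(W)=E\sup_{w\in W}\Big|\frac1n\sum_i\epsilon_i\langle w,x_i\rangle\Big|.$$
If $\psi(\cdot,y)$ is 1-Lipschitz and vanishes at zero, then
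$$E\sup_{w\in W}\Big|\frac1n\sum_i\big[\psi(\langle w,x_i\rangle,y_i)-E\psi(\langle w,x\rangle,y)\big]\Big|\le4\mathfrak R(W).\tag{1}$$
For $h>0$ we have $|t|\le h+(|t|-h)_+$ and $(|t|-h)_+\le t^2/h$. So for any random subset $S$ of these rows, (1) gives
$$E\sup_{w\in W}\frac1n\sum_{i\in S}|\langle w,x_i\rangle|\le\frac{hE|S|}n+\frac{\sup_{w\in W}\|w\|_\Sigma^2}h+4\mathfrak R(W).\tag{2}$$

### B.1 Lemma 3

**Clean centers outside $G$.** Let $F=(\mathcal O\setminus G)\cap\mathcal J$. The set $W=\{\Sigma^{1/2}v:\|v\|\le1\}$ has $\mathfrak R(W)\le\varepsilon$. Taking $h=1/\varepsilon$ in (2) gives
$$E\sup_{|a_j|\le4L}\Big\|\frac1n\sum_{j\in F}a_jx_j\Big\|_\Sigma\le C\varepsilon.\tag{3}$$
Let $\hat w$ be the part of $w$ contributed by centers in $G$, and put $q=w-\hat w$. We use repeatedly that $\min(1,t^2)\le|t|$ and
$$\min(1,(t+t')^2)\le2\min(1,t^2)+2\min(1,t'^2).$$
By these inequalities and (3), it suffices to bound $D=E\operatorname{err}(\hat w)$.

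**Uniform convergence.** Let
$$Z=\Big\{\frac1n\sum_{j\in G\cap\mathcal J}a_jx_j:\ |a_j|\le4L\Big\}.$$
This set is symmetric and convex, contains $\hat w$, and is independent of the clean fitting rows. By Lemma 2, its elements have $\Sigma$-norm at most $C$. For $\bar x=\frac1n\sum_{i\in\mathcal O\cap\mathcal I}\epsilon_ix_i$, every clean center satisfies $E\langle x_j,\bar x\rangle^2\le s/n$. Therefore $E\mathfrak R(Z)\le4L\varepsilon$. Below we apply (1) and (2) to $Z$ and $2Z$ conditionally on the clean centers, and then average.

**A comparator.** Let
$$w^*=\frac1{|\mathcal O\cap\mathcal J|}\sum_{j\in G\cap\mathcal J'}\alpha(x_j)x_j\in Z.$$
The average of $\alpha(x_j)x_j$ over all clean centers has expected squared $\Sigma$-distance at most $4L^2s/n$ from $\beta$. Omitting $F$ is covered by (3). Omitting $G\cap\mathcal J\cap T$ changes it by a vector of squared $\Sigma$-norm at most $C|T|/n$, by Lemma 2. Consequently
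$$E\|w^*-\beta\|_\Sigma\le C\sqrt\eta,\qquad E\operatorname{err}(w^*)\le C(\varepsilon+\gamma).\tag{4}$$

**The basic inequality.** Algorithm 1 ensures $\|X_{\mathcal I'}X_{\mathcal J'}^T\|\le32n$. Since $q$ involves only centers outside $G$,
$$E\,\frac1n\sum_{i\in\mathcal I'}\langle q,x_i\rangle^2\le C\eta.\tag{5}$$
Put $\Delta_i=\ell(y_i-\langle\hat w,x_i\rangle)-\ell(y_i-\langle w^*,x_i\rangle)$. Define $\Delta_i^q$ in the same way, with $q$ added to both vectors. As $w^*+q$ is feasible, $\sum_{\mathcal I'}\Delta_i^q\le0$. Hence
$$\frac1n\sum_{\mathcal O\cap\mathcal I}\Delta_i\le\frac1n\sum_{\mathcal A\cap\mathcal I'}|\Delta_i^q|+\frac1n\sum_{\mathcal O\cap\mathcal I\cap T}|\Delta_i|+\frac1n\sum_{\mathcal O\cap\mathcal I'}|\Delta_i-\Delta_i^q|.\tag{6}$$

Let $\mathcal E(t)=E\ell(e-t)-E\ell(e)$. For the absolute loss, $\mathcal E'(t)=\Pr(|e|\le t)$ when $t>0$, so $c\min(1,t^2)\le\mathcal E(t)\le|t|$. For the bounded loss,
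$$\mathcal E(t)=(1+\sigma^2)^{-1/2}\big(1-e^{-t^2/(2+2\sigma^2)}\big),$$
which lies between $c\min(1,t^2)$ and $\min(1,t^2)$. Apply (1) with $\psi(t,y)=\ell(y-t)-\ell(y)$, and use (4). For either loss, the left side of (6) has expectation at least $cD-C\delta$.

**Absolute loss.** The first term on the right of (6) is at most $C\sqrt\gamma$, by Cauchy–Schwarz and the bound on $\|X_{\mathcal I'}X_{\mathcal J'}^T\|$. The second has expectation at most $C\sqrt\eta$, by (2) with $h=\eta^{-1/2}$. So does the third, by (5). Thus $D\le C\delta$.

In the approximate model, the first application of Lemma 1 discards at most $np_0$ more rows in expectation. The argument then goes through with $\eta+p_0$ in place of $\eta$, and with $C\sqrt{\eta+p_0}$ on the right of (3). The perturbation $\xi$ changes each population loss by at most $E|\xi|$. This proves the extension.

**Bounded loss.** The first two terms on the right of (6) total at most $(n_1+|T|)/n$. Since $|\ell'|,|\ell''|\le1$,
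$$|\Delta_i-\Delta_i^q|\le2|\langle q,x_i\rangle|\min\{1,|\langle\hat w-w^*,x_i\rangle|\}.$$
Apply Cauchy–Schwarz, then (5), then (1) with $\psi(t)=\frac12\min(1,t^2)$, and finally (4). The third term has expectation at most $C\sqrt{\eta(D+\delta)}$. Because $\eta\le\delta$, we obtain $D\le C\delta+C\sqrt{\delta(D+\delta)}$, and hence $D\le C\delta$. ∎

### B.2 Theorem 2

Algorithm 1 ensures $\|X_{\mathcal J'}\|^2\le32r$. Therefore
$$\|w^{\mathcal A}\|_\Sigma^2\le\|w^{\mathcal A}\|^2\le 32r\cdot16L^2n_1/n^2=C\gamma r/n.$$
With Lemma 3, this proves the bound for $f_{\rm lin}$.

For $f_{\rm trim}$, put $t_j=a_j\langle x_j,x\rangle/n$, and let $S$ index the dropped clean terms. At most $|S|$ adversarial terms survive, and none exceeds any dropped term in absolute value. Thus
$$\big(f_{\rm trim}(x)-\langle w^{\mathcal O},x\rangle\big)^2\le4\Big(\sum_{j\in S}|t_j|\Big)^2\le\frac{64L^2n_1}{n^2}\sum_{j\in\mathcal O}\langle x_j,x\rangle^2.$$
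The expectation is at most $64L^2\gamma s$.

Finally, suppose the attacker is oblivious, and condition on its rows. Then $w^{\mathcal A}$ lies in a fixed subspace $V$ of dimension at most $n_1$. The sets $\{x:|\langle v,x\rangle|>1\}$, $v\in V$, have VC dimension $O(n_1)$. Their empirical frequencies on the clean fitting rows therefore have expected uniform deviation $O(\sqrt\gamma)$. Integrating over thresholds gives the same bound for the functions $\min(1,\langle v,x\rangle^2)$. At $v=w^{\mathcal A}$, the empirical mean is at most $4|T|/n+C\gamma$, by the argument for (5). Hence $E\min(1,\langle w^{\mathcal A},x\rangle^2)\le C(\sqrt\gamma+s/n)$, and Lemma 3 completes the proof. ∎

## Appendix C. Proof of Theorem 3

We prove three lower bounds and take their maximum.

**The clean term.** Let $\mu=(s/n)^{1/4}$ and $d=\lfloor\sqrt{sn}\rfloor$. Take $x=\sqrt{\mu d}\,e_j$ with $j$ uniform in $[d]$, take $\sigma=1$, and let $\alpha(x)=\chi_j$ for independent random signs $\chi_j$. The model assumptions hold, and $\langle\beta,x\rangle=\mu\chi_j$. Flipping one sign changes the law of the sample by Kullback–Leibler divergence $2n\mu^2/d\le4$. Each sign is therefore misjudged with probability at least $c$, giving $R\ge c\mu^2=c\sqrt{s/n}$.

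**The term $\gamma$.** In one dimension, let $x=\gamma^{-1/2}$ with probability $\gamma$, and $x=0$ otherwise. Let $y=\chi\sqrt\gamma\,x$ for a random sign $\chi$. With probability at least $1/2$, at most $n_1$ rows are nonzero. The attacker then copies them with opposite labels, which hides $\chi$. Thus $R\ge\gamma/4$. This suffices if $r<128n$, so assume $r\ge128n$ from now on.

**The main term: distribution.** Set
$$d=\lfloor s/2\rfloor,\qquad p=\min\Big\{\frac1d,\frac\gamma{16}\Big\},\qquad h=\Big\lfloor\frac\gamma{16p}\Big\rfloor,\qquad t=\Big\lfloor\min\Big\{\frac dh,\frac r{128n}\Big\}\Big\rfloor.$$
Then $h,t\ge1$, $ht\le d$, and
$$htp\ge c\min\{1,\gamma s,\gamma r/n\}.\tag{7}$$

Let $x=z+\nu$. The signal $z$ equals $e_j/\sqrt p$ with probability $p$ for each $j\in[d]$, and is zero otherwise. The independent noise $\nu$ is uniform on $\{\pm\sqrt{r/2}\,e_l:d<l\le m\}$. The label is a random sign $\chi_j$ in cluster $j$, and is zero when $z=0$.

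Then $y=\langle\beta,x\rangle$ with $\beta=E[yx]$, and $\|x\|^2\le1/p+r/2\le r$. For large $m$, also $\Sigma\preceq I$ and $\operatorname{tr}\Sigma^2\le s$. As $m\to\infty$, the independently drawn noise vectors below, including that of the test point, are orthogonal with probability tending to one. We ignore the complementary event.

We apply one uniformly random rotation to the distribution and all rows. The learner's prediction is then a randomized function of the labels and the Gram matrix of the training and test points.

**The attack.** We describe a joint law of clean and added rows with the correct clean marginal. The attacker samples from it conditionally on the distribution and the clean rows.

There are $d$ true *roles* and $h$ fake roles. Assign disjoint sets $S_f$ of $t$ true roles to the fake roles $f$. Match the roles to $d+h$ *names* by a uniformly random bijection, and give each name an independent random sign. The true roles inherit their signs $\chi_j$ from their names.

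Draw $N=n+n_1$ rows independently. Each name is chosen with weight $p$, and "no name" with weight $1-dp$. Label each row by the sign of its name, or zero if it has none, and draw a noise vector $\nu_i$ for it. Rows that do not have a fake role are generated as in the model. They are i.i.d. clean given the set of fake rows. If at most $n_1$ rows are fake, the first $n$ other rows form the clean sample and the attacker adds all the rest. Otherwise the clean sample is drawn afresh and nothing is added.

It remains to define the features of fake rows. Let $N_j$ count the rows with role $j$. Call $f$ *active* if
$$N_f\le32np\qquad\text{and}\qquad\sum_{j\in S_f}N_j\le32tnp.$$
Rows of an active role $f$ get signal $\sum_{j\in S_f}e_j/\sqrt p$. Other fake rows get signal zero. Let $V/\sqrt p$ be the matrix of all signals, and let $U$ be the $0/1$ incidence matrix between rows and names.

The matrix $UU^T-VV^T$ vanishes on pairs of non-fake rows, and is block diagonal over the groups $\{f\}\cup S_f$. An inactive block is positive semidefinite. An active block has norm at most
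$$(t-1)N_f+\Big(N_f\sum_{j\in S_f}N_j\Big)^{1/2}\le64tnp\le rp/2.$$
Hence $(r/2)I+(UU^T-VV^T)/p$ is positive semidefinite. On non-fake rows it agrees with the Gram matrix of their noise vectors. We can therefore choose the noise of the fake rows in $\operatorname{span}(\nu_1,\dots,\nu_N)$ so that this matrix is the Gram matrix of all the noise. The training Gram matrix is then $(r/2)I+UU^T/p$, which depends on the names only.

**Indistinguishability.** Suppose the test point has role $j\in S_f$. Let $\mathcal G$ be the event that at most $n_1$ rows are fake and $f$ is active. By Markov's inequality, $\Pr(\mathcal G)\ge1-\frac18-\frac1{16}-\frac1{16}=\frac34$. On $\mathcal G$, the test point has inner product $1/p$ with rows of roles $j$ and $f$, and zero with all other rows.

Swapping the names matched to $j$ and $f$ preserves probability. With probability at least $1/2$, the event $\mathcal G$ holds both before and after the swap. The full Gram matrix and the labels are then unchanged. Independently, with probability $1/2$ the two names have opposite signs, so the correct prediction flips between $1$ and $-1$. The two losses of any prediction then sum to at least one.

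The expected loss on this test point is thus at least $1/8$. Such test points have total probability $htp$, and (7) finishes the proof. ∎

## Appendix D. Proof of Theorem 4

Note that $\tau^2=s/r\to0$ and $m=r^2/s\gg n$.

### D.1 Upper bounds

Condition on $B$ with $\|B^TB-I\|\le m^{-1/3}$, an event of probability tending to one. Eventually $\Sigma\preceq I$ and $\operatorname{tr}\Sigma^2\le2s$, and $\Pr(\|x\|^2>2r)\to0$.

Since $E[uu^T]\succ0$, we have $b=E[\alpha(u)u]$ for some bounded $\alpha$; let $L\ge1$ bound it. Then $\beta=Bb$ satisfies our condition, with the function $E[\alpha(u)\mid x]$. Also $E|\langle\beta,x\rangle-\langle b,u\rangle|\to0$. Run Algorithm 2 with the absolute loss and $2r$ in place of $r$. Whenever $\gamma\to0$, Lemma 3 gives
$$\langle w^{\mathcal O},x\rangle-\langle b,u\rangle\to0\quad\text{in probability}.\tag{8}$$

If $\gamma=o(n/r)$, then $\|w^{\mathcal A}\|\to0$ as in Appendix B.2, so $f_{\rm lin}$ is consistent. If $\gamma=o(1/s)$, run the algorithm on a random subsample of size $n'$ with $s\ll n'\ll1/\gamma$. The subsample is clean with probability tending to one, so (8) applies to the whole output. This proves the upper bound in (b).

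For (a), it remains to treat $\gamma=o(\sqrt{\log(n/s)/s})$. Let $\omega^2=\min\{\gamma,\log(n/s)/(4s)\}$, and predict
$$f(x)=\frac1n\sum_{j\in\mathcal J':\,\|x_j\|^2\le2r}a_j\,e^{\omega^2\tau^2\|x_j\|^2/2}\,\frac{\sin(\omega\langle x_j,x\rangle)}\omega.$$
Since $\|X_{\mathcal J'}\|^2\le64r$, the squared norm of the gradient of $f$ in the test noise $g$ is at most $C(s/n)e^{2\omega^2s}\le C\sqrt{s/n}$. By the Gaussian Poincaré inequality, $f(x)$ is within $o_P(1)$ of its mean over $g$. That mean is
$$\frac1n\sum_j a_j\frac{\sin(\omega\mu_j)}\omega,\qquad \mu_j=\langle x_j,Bu\rangle.$$

Adversarial centers contribute at most $4L\gamma/\omega\to0$. Clean centers have $E\mu_j^2=O(1)$ and $|\sin(\omega\mu_j)/\omega-\mu_j|\le\omega\mu_j^2$. Those with $\|x_j\|^2>2r$ are negligible by Cauchy–Schwarz. Hence $f(x)=\langle w^{\mathcal O},Bu\rangle+o_P(1)$. Finally $\tau^2\|w^{\mathcal O}\|^2\le Cs/n\to0$, so (8) gives consistency. ∎

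### D.2 A Gaussian attack

The attacker can give a row an *apparent* latent vector $u_i$, which governs its relation to other training rows, and an *effective* one $v_i$, which governs its relation to test points. Let $U$ and $V$ be the matrices with these rows, and let $N=n+n_1$.

**Lemma 4.** Suppose $n/r\to0$. Let $(u_i,y_i,v_i,\iota_i)$, $i\le N$, be i.i.d., with flags $\iota_i\in\{0,1\}$. Assume that, given $\iota_i=0$, the pair $(u_i,y_i)$ has the clean law and $v_i=u_i$. Assume also
$$\Pr(\iota_i=1)=o(\gamma),\qquad E\|u_i\|^2=O(1),\qquad E\|v_i\|^2=o(r/n).$$
There is an attacker for which each of the following holds up to $o(1)$ in total variation.

(i) $X=\tau\Omega^{1/2}W$, where $\Omega=I+UU^T/r$ and $W$ is a standard Gaussian matrix independent of $(U,y,V)$. Given these, $B$ has mean $X^T\Omega^{-1}V/r$ and independent Gaussian rows with a common covariance at most $I/m$.

(ii) Jointly with the latent vector $u$ of the test point, the learner's view $(X,y,x)$ can be generated by independent randomness from $(U,y,\zeta)$. Here $\zeta=Vu/\sqrt s+\xi$, with independent $\xi\sim N(0,I_N)$.

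*Proof.* If more than $n_1$ rows are flagged, replace all rows by fresh unflagged ones. If $\|V\|^2>r$, reset $V=U$. By Markov's inequality, both events have probability $o(1)$. The first $n$ unflagged pairs $(u_i,y_i)$ are exactly i.i.d. clean.

Independently for each $l\le m$, draw column $l$ of $X$ and row $l$ of $B$ from the centered Gaussian law with covariance
$$\frac1m\begin{pmatrix}r\Omega&V\\V^T&I\end{pmatrix}.$$
This matrix is positive semidefinite when $\|V\|^2\le r$ or $V=U$. Restricted to $B$ and the unflagged rows, it is the covariance of the clean model. The attacker can therefore sample the other rows conditionally on $B$ and the first $n$ unflagged rows. Gaussian conditioning gives (i).

Given $(U,y,V,W,u)$, the vector $x/\tau$ is Gaussian with mean $W^T\Omega^{-1/2}Vu/r$ and covariance $(1+\theta)I_m$, where $0\le\theta\le\|u\|^2/r$. We make three changes to its law.

- Set $\theta=0$. This costs $O(\theta\sqrt m)=O_P(s^{-1/2})$ in total variation.
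- Replace $W^T/\sqrt m$ by the isometry $Q$ in its polar decomposition. They differ by $O_P(\sqrt{n/m})$ in norm. Since $\|V\|=O_P(\sqrt r)$ and $\sqrt m/r=s^{-1/2}$, the mean moves by $O_P(\sqrt{n/r})$. Now $x/\tau$ has the law of
$$Q\Omega^{-1/2}\big(Vu/\sqrt s+\xi\big)+(I-QQ^T)g',$$
with independent $\xi\sim N(0,\Omega)$ and $g'\sim N(0,I_m)$.
- Replace the law of $\xi$ by $N(0,I_N)$. This costs $O(\|\Omega-I\|_F)=O_P(n/r)$.

Each cost tends to zero, which proves (ii). ∎

### D.3 Lower bound for linear predictors

Here $\gamma_{\rm lin}\to0$, because $\gamma\le1$. Let $\pi=\sqrt{\gamma\gamma_{\rm lin}}$. Draw clean pairs $(u_i,y_i)$, flag each independently with probability $\pi$, and put $v_i=-(1-\pi)u_i/\pi$ on flagged rows. Then $E[v_i\mid u_i,y_i]=0$, and the conditional second moment is $O(1/\pi)$ because $u_i$ is bounded. Lemma 4 applies, and we work under the law in (i).

Suppose a learner with output $w$ is consistent. The test noise contributes an independent $N(0,\tau^2\|w\|^2)$ term to its prediction, so $\tau\|w\|=o_P(1)$. Put
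$$a=\Omega^{-1}Xw/r=\tau\Omega^{-1/2}Ww/r.$$
Then $\|a\|=o_P(s^{-1/2})$. By (i), $B^Tw$ equals $V^Ta$ plus a term with conditional second moment at most $k\|w\|^2/m=o_P(1)$.

Given $(U,y,W)$ and the learner's coins, the $v_i$ are independent and centered. So $V^Ta$ has conditional second moment $O(\|a\|^2/\pi)=o_P(1)$, since $\pi\gg1/s$. Therefore $\langle w,x\rangle\to0$ in probability, which contradicts consistency. ∎

### D.4 Lower bound for all predictors

We now choose the effective vectors so that $\zeta$ hides the sign of $u$. Let $\varphi$ be the standard normal density and $\delta_a$ the point mass at $a$.

**Lemma 5.** For $a\ge0$ and $t\ge1$, there is a nonnegative measure $\nu_{a,t}$ with mass at most $C\min(1,at)$ and second moment at most $C(a/t+a^2)$, such that $p=(\delta_a+\nu_{a,t})*\varphi$ satisfies
$$\int\big(\sqrt{p(z)}-\sqrt{p(-z)}\big)^2dz\le Ca^2e^{-ct^2}.$$

*Proof.* If $at\ge1$, take $\nu_{a,t}=\delta_{-a}$. Otherwise, fix an even Schwartz function $K$ with $0\le\hat K\le1$ and $\hat K=1$ on $[-1,1]$. Put $K_t(z)=tK(tz)e^{-z^2}$, and give $\nu_{a,t}$ the density
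$$\big(K_t(z+a)-K_t(z-a)\big)_+.$$
We have $|K_t'(z)|\le t^2(|K'|+|K|)(tz)$. So the mass is at most $2a\|K_t'\|_1\le Cat$, and the second moment is at most $2a\int(|z|+a)^2|K_t'(z)|\,dz\le Ca/t$.

The function $K_t(z+a)-K_t(z-a)$ is odd. Therefore
$$p(z)-p(-z)=\psi(z-a)-\psi(z+a),\qquad\text{where }\psi=\varphi-K_t*\varphi.$$
We bound $\psi'$ in two ways. First, $\hat K_t(\omega)=E\hat K((\omega-\sqrt2Z)/t)$ for standard normal $Z$. Thus $|1-\hat K_t(\omega)|\le\Pr(|\omega-\sqrt2Z|>t)$, and Fourier inversion gives $\|\psi'\|_\infty\le Ce^{-ct^2}$. Second,
$$|\psi'(z)|\le C\sup_{z'}e^{-z'^2}|\varphi'(z-z')|\le Ce^{-0.32z^2}.$$
A weighted geometric mean of these bounds gives $|\psi'(z)|\le Ce^{-ct^2-0.3z^2}$.

Since $a\le1$, it follows that $|p(z)-p(-z)|\le Cae^{-ct^2-0.28z^2}$. Also $p(z)\ge\varphi(z-a)\ge ce^{-0.51z^2}$. The integrand in the lemma is at most $(p(z)-p(-z))^2/p(z)$, and integrating proves the claim. ∎

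Now let $\kappa=\gamma/\gamma_{\rm all}\to\infty$, so that $n/r\to0$. Set
$$H=\kappa^{1/4},\qquad t=\sqrt{\kappa s}\,\gamma_{\rm all},\qquad a(u)=H\|u\|/\sqrt s.$$
Note that $t^2\ge\kappa\log(n/s)$. With $P$ the clean law of $(u,y)$, draw $(u_i,y_i,z_i)$ from the normalization of
$$P(du,dy)\,\big(\delta_{a(u)}+\nu_{a(u),t}\big)(dz).$$
Flag the draws from the second summand. Put $v_i=z_iu_i/a(u_i)$, with $v_i=0$ if $u_i=0$. Lemma 5 gives $E\|u_i\|^2=O(1)$ and
$$\Pr(\iota_i=1)=O(Ht/\sqrt s)=o(\gamma),\qquad E\|v_i\|^2=O\big(1+\sqrt s/(Ht)\big)=o(r/n).$$
So Lemma 4 applies.

Fix a test vector $u$ with $\|u\|\le H$. Then $\zeta_i=c_iz_i+\xi_i$, where $c_i=\langle u_i,u\rangle/(H\|u_i\|)\in[-1,1]$, with $c_i=0$ if $u_i=0$. One obtains this law from $z_i+\xi_i$ by multiplying by $c_i$ and adding independent $N(0,1-c_i^2)$ noise. The same operation applied to $-z_i+\xi_i$ gives the law for the test vector $-u$.

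Squared Hellinger distance does not increase under such an operation, and is subadditive over independent rows. By Lemma 5, the laws of $(U,y,\zeta)$ under $u$ and $-u$ have squared Hellinger distance at most
$$CNH^2s^{-1}e^{-ct^2}\le C\sqrt\kappa\,(n/s)^{1-c\kappa}\to0.$$

Since $u$ is symmetric and $H\to\infty$, Lemma 4(ii) now gives $E[\langle b,u\rangle F]\to0$ for every randomized function $F$ of the learner's view with $|F|\le1$. If a learner were consistent, clipping its prediction to $[-1,1]$ would give such an $F$ with a strictly positive limit. This is a contradiction. ∎
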